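\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\DeclareRobustCommand{\wn}{{\ooalign{$\bigtriangleup$\cr\hidewidth$\cdot$\hidewidth\cr}}}
\DeclareRobustCommand{\sg}{{\ooalign{$\bigtriangledown$\cr\hidewidth$\cdot$\hidewidth\cr}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\bb}{\blacksquare}
\newcommand{\bd}{\blacklozenge}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
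\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{When strong contingency defines necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula is strongly contingent at a world if two accessible worlds, both different from that world, disagree on it. Fan showed that strong contingency does not define necessity, even over the frames of $\mathbf{S5}$. We examine how far this result extends. Throughout, definability is taken over all Kripke frames of a normal logic, and we set aside the logics whose frames validate $\Box p\lra p$ or $\Box\bot$. Necessity remains undefinable in every other extension of $\mathbf{K4}$, $\mathbf{K5}$ or $\mathbf{KTB}$. However, each of the remaining five logics of the modal cube has a finitely axiomatizable extension in which it is definable. In one extension of $\mathbf{T}$, there is a definition of modal depth two, which is optimal, and strong contingency is strictly more expressive than necessity. Finally, for finitely axiomatized extensions of $\mathbf{T}$, it is undecidable whether a definition exists, and no computable function of the axiom bounds the depth that a definition needs.
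\end{abstract}

\section{Introduction}

Necessity ($\Box$) and non-contingency ($\Delta$) are two familiar choices of modal primitive. The first always defines the second, since $\Delta p$ amounts to $\Box p\vee\Box\neg p$. Over reflexive frames the second also defines the first, by the equivalence $\Box p\lra p\land\Delta p$ used by Montgomery and Routley~\cite{MR66}. Without reflexivity there is in general no definition, although Cresswell~\cite{Cresswell88} found a logic without the axiom T in which $\Box p$ is equivalent to $\Delta p\land(p\lra\Delta\Delta p)$. For the expressive limits of $\Delta$, and for ways around them, see~\cite{Humberstone95,Zolin99,Humberstone13,FWD14}.

Recently, Fan~\cite{Fan26} introduced the operator $\sg$ of {\em strong contingency} and its negation $\wn$, {\em weak non-contingency}. They are interpreted like contingency and non-contingency, except that the world of evaluation is not counted among its own successors. One motivating question of that paper is whether worlds that agree on all $\wn$-formulas have to agree on all $\Box$-formulas. For $\Delta$, the answer is yes in every logic containing T. For $\wn$, Fan shows that the answer is no in $\mathbf{S5}$, and hence in every weaker logic. He also shows that $\wn$ and $\Box$ are incomparable in expressivity there.

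This leaves open whether the failure is common to all normal logics. We must of course exclude the {\em degenerate} ones, whose frames validate $\Box p\lra p$ or $\Box\bot$. For the others, there is a reason to expect failure. A definition of $\Box$ by $\Delta$ is itself a formula of standard modal logic, so a single frame that validates it yields a logic in which it holds. This is not so for $\wn$. The frames of a logic are closed under bounded morphic images, and a bounded morphism can identify a world with one of its successors, which changes the meaning of $\wn$. One image in which some world sees exactly one other world is enough to rule out every definition.

In this paper, we show that there are nevertheless nondegenerate logics in which $\wn$ defines $\Box$, and we locate them relative to the fifteen logics of the modal cube. Our results are the following.
\begin{itemize}
\item Fan's negative answer holds in every nondegenerate extension of $\mathbf{K4}$, $\mathbf{K5}$ or $\mathbf{KTB}$. It fails in some nondegenerate extension of each of the other logics of the cube, namely $\mathbf{K}$, $\mathbf{KD}$, $\mathbf{T}$, $\mathbf{KB}$ and $\mathbf{KDB}$ (Coro.~\ref{coro.cube}).
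\item There is a finitely axiomatizable nondegenerate extension of $\mathbf{T}$ all of whose frames validate
$$\Box p\lra p\land\wn p\land\wn(p\vee\wn p).$$
Over these frames, $\wn$ is strictly more expressive than $\Box$. The logic has continuum many Kripke complete extensions (Thm.~\ref{thm.reflexive}).
\item It is undecidable, given $\phi$, whether $\wn$ defines $\Box$ over the frames of $\mathbf{T}\oplus\phi$. When it does, the least modal depth of a definition is not bounded by any computable function of $\phi$ (Coro.~\ref{coro.undecidable}).
\end{itemize}

Several ingredients come from earlier work. Using iterated non-contingency to compare a world with its successors is the idea behind Cresswell's definition. We also use the almost-definability schema of~\cite{FWD14}, in the form given in~\cite{Fan26}. Our symmetric examples are graphs with only trivial role colourings, a phenomenon studied by Everett and Borgatti~\cite{EB91}. Coding a machine into frames with the help of definable worlds is a standard technique, for which see~\cite{CZ97}.

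The paper is organized in the following way. Section~\ref{sec.syntax} fixes the terminology, and Section~\ref{sec.undef} proves the negative results. We construct the reflexive examples in Section~\ref{sec.reflexive} and the symmetric ones in Section~\ref{sec.symmetric}. Section~\ref{sec.depth} proves the lower bound, and Section~\ref{sec.conclusion} lists some open questions.

\section{Syntax and Semantics}\label{sec.syntax}

We fix a countably infinite set of propositional variables. For an operator $O$, the language $\La(O)$ is built from the variables by the Boolean connectives and $O$. The {\em depth} of a formula is the maximal nesting of modal operators in it. We write $\sg\phi$ for $\neg\wn\phi$.

Frames $\F=\lr{W,R}$ and models $\M=\lr{W,R,V}$ are as usual. We say that $w$ {\em sees} $u$ if $wRu$, and we put
$$R(w)=\{u\mid wRu\},\qquad S(w)=R(w)\setminus\{w\}.$$
A world $w$ is {\em terminal} if $R(w)=\{w\}$. The frame consisting of one terminal world is denoted by $\circ$. A formula is {\em constant} on a set of worlds if no two of them disagree on it.

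\begin{definition}
The modal operators are interpreted as follows.
\[
\begin{array}{|lll|}
\hline
\M,w\vDash\Box\phi&\iff&\phi\text{ is true throughout }R(w)\\
\M,w\vDash\boxdot\phi&\iff&\phi\text{ is true throughout }S(w)\\
\M,w\vDash\Delta\phi&\iff&\phi\text{ is constant on }R(w)\\
\M,w\vDash\wn\phi&\iff&\phi\text{ is constant on }S(w)\\
\hline
\end{array}
\]
\end{definition}

A {\em logic} is a normal modal logic in $\La(\Box)$, and $\Lambda\oplus\phi$ is the least logic containing $\Lambda$ and $\phi$. We write $\Fr(\Lambda)$ for the class of all frames validating $\Lambda$, called {\em $\Lambda$-frames}, and $\Log$ for the logic of a frame or a class of frames. The {\em modal cube} consists of the fifteen logics obtained from $\mathbf{K}$ by adding some of the axioms D, T, B, 4 and 5.

\begin{definition}
Let $\Lambda$ be a logic.
\begin{itemize}
\item $\Lambda$ is {\em degenerate} if $\Fr(\Lambda)\vDash\Box p\lra p$ or $\Fr(\Lambda)\vDash\Box\bot$.
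\item $\wn$ {\em defines $\Box$ in $\Lambda$} if $\Fr(\Lambda)\vDash\Box p\lra\alpha$ for some $\alpha\in\La(\wn)$. Such an $\alpha$ is called a {\em definition}.
\item $\wn$ {\em determines $\Box$ in $\Lambda$} if any two pointed models on $\Lambda$-frames that agree on $\La(\wn)$ also agree on $\La(\Box)$.
\end{itemize}
\end{definition}

Frame validity is closed under substitution. So if $\wn$ defines $\Box$ in $\Lambda$, then every $\La(\Box)$-formula has an equivalent in $\La(\wn)$ over $\Fr(\Lambda)$, and $\wn$ determines $\Box$ in $\Lambda$. Truth in each of our languages is invariant under generated submodels, so a definition need only be checked on rooted frames.

By an {\em image} of a frame we mean a bounded morphic image. Recall that $\Fr(\Lambda)$ is closed under images and generated subframes. We use two further known results. The first is a standard fact about tabular logics; see~\cite{CZ97}.

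\begin{fact}\label{fact.tabular}
If $\F$ is finite, then $\Log(\F)$ is finitely axiomatizable, and each of its rooted frames is an image of a generated subframe of $\F$.
\end{fact}

\begin{fact}[{\cite[Prop.~3]{Fan26}}]\label{fact.ad}
The formula $\sg\psi\to(\boxdot\phi\lra\wn\phi\land\wn(\psi\to\phi))$ is valid.
\end{fact}

\section{Undefinability}\label{sec.undef}

Our lower bounds come from the following test. Given a frame and a world $w$ in it, let $\M_w$ be the model in which $p$ is true only at $w$ and all other variables are false everywhere.

\begin{lemma}\label{lem.test}
Let $w$ be a world of a $\Lambda$-frame with $S(w)\neq\emptyset$. If every $\La(\wn)$-formula of depth less than $d$ is constant on $S(w)$ in $\M_w$, then there is no definition of depth at most $d$ in $\Lambda$. If this holds for all $d$, then $\wn$ does not determine $\Box$ in $\Lambda$.
\end{lemma}

\begin{proof}
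Let $\M$ be like $\M_w$, but with $p$ true everywhere. By induction, every $\La(\wn)$-formula is constant on the whole of $\M$. Hence every formula $\wn\phi$ of depth at most $d$ is true at $w$ in both models. The two models also give the variables the same values at $w$, so they agree at $w$ on all $\La(\wn)$-formulas of depth at most $d$. But $\M,w\vDash\Box p$ and $\M_w,w\nvDash\Box p$.
\end{proof}

The next lemma records two obstructions familiar from contingency logic. The second is the one used for $\mathbf{S5}$ in~\cite{Fan26}. We call a frame {\em proper} if $S(w)\neq\emptyset$ for some $w$ in it.

\begin{lemma}\label{lem.necessary}
Suppose that $\Lambda$ is nondegenerate and $\wn$ determines $\Box$ in $\Lambda$. Then
\begin{itemize}
\item[(1)] all $\Lambda$-frames are serial, and some $\Lambda$-frame is proper;
\item[(2)] no world of a $\Lambda$-frame has $|S(w)|=1$. In particular, no proper frame with two worlds is a $\Lambda$-frame.
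\end{itemize}
\end{lemma}

\begin{proof}
When all variables are false everywhere, every formula $\wn\phi$ of $\La(\wn)$ is true everywhere. So all pointed models with this valuation agree on $\La(\wn)$. Those on $\Lambda$-frames therefore agree on $\Box\bot$. Since $\Box\bot$ is not valid on $\Fr(\Lambda)$, all $\Lambda$-frames are serial. Since $\Box p\lra p$ is not valid either, one of them is proper. Item (2) follows from Lemma~\ref{lem.test}.
\end{proof}

\begin{theorem}\label{thm.negative}
Let $\Lambda$ be a nondegenerate extension of $\mathbf{K4}$, $\mathbf{K5}$ or $\mathbf{KTB}$. Then $\wn$ does not determine $\Box$ in $\Lambda$, and thus does not define it.
\end{theorem}

\begin{proof}
Suppose otherwise. By Lemma~\ref{lem.necessary}, there is a proper serial $\Lambda$-frame $\F$, and each nonterminal world $w$ of it has $|S(w)|\geq2$. For a contradiction, we map a generated subframe of $\F$ onto a proper frame with two worlds. Note that a colouring with two colours in which every world sees both colours is a bounded morphism onto the universal frame with two worlds. Call such a colouring a {\em splitting}.

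Let $\F$ be reflexive and symmetric. Take the subframe generated by a nonterminal world $w$, and colour each world by the parity of its distance from $w$. This is a splitting.

Let $\F$ be Euclidean. Take a nonterminal $w$ and distinct $u,v\in S(w)$. Then $R(u)$ is a generated subframe which contains $u$ and $v$ and on which $R$ is universal. So it has a splitting.

Finally, let $\F$ be transitive. We consider two cases.
\begin{itemize}
\item Some $x$ sees no terminal world. Choose $y\in R(x)$ with $\kappa=|R(y)|$ least. Then $\kappa\geq2$, the set $R(y)$ is a generated subframe, and $|R(z)|=\kappa$ for all $z\in R(y)$. If $\kappa$ is finite, $R$ is universal on $R(y)$. If $\kappa$ is infinite, enumerate $R(y)$ in order type $\kappa$, and for each $z$ in turn give different colours to two members of $R(z)$ that are still uncoloured. Colour the remaining worlds arbitrarily. Either way, $R(y)$ has a splitting.
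\item Every world sees a terminal world. If some nonterminal $x$ sees only terminal worlds, take the subframe generated by $x$ and identify all members of $R(x)$. Otherwise, identify all terminal worlds of $\F$, and also all nonterminal ones. Either way, we obtain a bounded morphism onto a proper frame with two worlds.\qedhere
\end{itemize}
\end{proof}

The same method limits how simple a positive example can be. Both of the following bounds will be attained.

\begin{proposition}\label{prop.small}
If $\wn$ defines $\Box$ in a nondegenerate logic $\Lambda$, then every definition has depth at least two, and every proper $\Lambda$-frame has at least four worlds.
\end{proposition}

\begin{proof}
There is a proper $\Lambda$-frame, and the hypothesis of Lemma~\ref{lem.test} always holds for $d=1$. This gives the first claim.

By Lemma~\ref{lem.necessary}, a proper $\Lambda$-frame with fewer than four worlds has exactly three, each of which is terminal or sees the other two. If there is a terminal world, identifying the two worlds of the same kind gives a proper image with two worlds, which is impossible. If there is none, take any $w$. Exchanging the other two worlds preserves $S$ and the valuation of $\M_w$. So these worlds agree on $\La(\wn)$, contrary to Lemma~\ref{lem.test}.
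\end{proof}

Fan also proves that $\wn$ does not define $\boxdot$ over $\mathbf{S5}$. This result extends to all logics with a proper frame.

\begin{proposition}\label{prop.boxdot}
If some $\Lambda$-frame is proper, then $\boxdot\bot$ has no equivalent in $\La(\wn)$ over $\Fr(\Lambda)$.
\end{proposition}

\begin{proof}
A serial frame has $\circ$ as an image, and any other frame has a generated subframe with one world. So $\boxdot\bot$ is true at some world of a $\Lambda$-frame and false at another. When all variables are false everywhere, these two worlds agree on $\La(\wn)$.
\end{proof}

\section{Definability over Reflexive Frames}\label{sec.reflexive}

We call a world $w$ of a model {\em exceptional} if $p$ is true at $w$, $S(w)\neq\emptyset$, and $p$ is false throughout $S(w)$. In a reflexive model, these are the worlds at which $p\land\wn p$ differs from $\Box p$. To obtain a definition, we have to recognize them.

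\begin{lemma}\label{lem.exceptional}
For a finite set $\Psi$ of formulas, let
$$\delta_\Psi=p\land\wn p\land\bigwedge_{\chi\in\Psi}\wn(p\vee\chi).$$
Let $w$ be a world of a reflexive model. Then $\Box p\to\delta_\Psi$ is true at $w$. The converse is true at $w$ if $w$ is not exceptional, or if $\sg\chi$ is true at $w$ for some $\chi\in\Psi$.
\end{lemma}

\begin{proof}
The first claim is clear. If $\delta_\Psi\land\neg\Box p$ is true at $w$, then $w$ is exceptional. In that case $p\vee\chi$ agrees with $\chi$ on $S(w)$, so $\wn\chi$ is true at $w$ for every $\chi\in\Psi$.
\end{proof}

\subsection{A frame with four worlds}

\begin{proposition}\label{prop.four}
Let $\F_4$ be the reflexive frame on $\{a,b,c,t\}$ with
$$S(a)=\{b,t\},\quad S(b)=\{c,t\},\quad S(c)=\{a,b\},\quad S(t)=\emptyset.$$
Then all frames of $\Log(\F_4)$ validate
$$\Box p\lra p\land\wn p\land\wn(p\vee\wn p)\land\wn(p\vee\wn\wn p).$$
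\end{proposition}

\begin{proof}
The only generated subframes of $\F_4$ are $\{t\}$ and $\F_4$. Let $f$ be a nonconstant bounded morphism defined on $\F_4$. As $f(t)$ is terminal, its preimage is a generated subframe, and so equals $\{t\}$. Now $c$ is the only world not seeing $t$, and $b$ is the only other world seeing $c$. Hence $f$ is injective. By Fact~\ref{fact.tabular}, the rooted frames of $\Log(\F_4)$ are $\circ$ and $\F_4$. By Lemma~\ref{lem.exceptional}, it suffices to show that $\sg\sg p$ or $\sg\sg\sg p$ is true at any exceptional world $w$ of a model on $\F_4$.

Regard truth sets as vectors over the field with two elements. Then $\sg$ acts as the linear map $D$ given by $(Dx)_u=\sum_{v\in S(u)}x_v$. Its kernel consists of the two constant vectors. Its values vanish at $t$, and on vectors vanishing at $t$ it is the invertible map
$$(y_a,y_b,y_c)\mapsto(y_b,y_c,y_a+y_b).$$
Let $y$ be the truth set of $\sg p$. Since $w$ is exceptional, $w\neq t$, $y\neq0$ and $y_w=0$. For $w=a,b,c$, the triple $(y_w,(Dy)_w,(D^2y)_w)$ equals $y$, $Dy$, $D^2y$, respectively, so it is nonzero. Thus $(Dy)_w=1$ or $(D^2y)_w=1$, as required.
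\end{proof}

\subsection{A definition of depth two}

We now attach nine worlds to an arbitrary reflexive frame, in such a way that exceptional worlds are recognized at depth two. The markers and probes in the next definition are needed only in Section~\ref{sec.depth}, and on a first reading one may take $k=0$.

\begin{definition}\label{def.scaffold}
Let $k\geq0$. A {\em $k$-scaffold} is a reflexive frame whose worlds are divided into
\begin{itemize}
\item nine {\em core worlds} $t,e,g,a_0,a_1,a_2,b_0,b_1,b_2$, with indices read modulo $3$,
\item $k$ {\em markers} $m_1,\dots,m_k$,
\item a nonempty set $X$ of {\em cells}, and
\item a set $P$ of {\em probes}, which is empty if $k=0$,
\end{itemize}
subject to the following conditions. Here $A=\{e,g,a_0,a_1,a_2,m_1,\dots,m_k\}\cup X$ and $B=\{b_0,b_1,b_2\}$.
\[
\begin{array}{ll}
S(t)=\emptyset & S(b_0)=\{b_1\}\cup A\\
S(g)=\{t,e\} & S(b_1)=\{b_2\}\cup A\\
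S(e)=\{t,g,a_0\} & S(b_2)=\{b_0\}\cup(A\setminus\{e\})\\
S(a_i)=\{t,b_i,b_{i+1}\} & \\[3pt]
S(m_1)=\{t,b_0,g,a_0,a_1\}\cup P\quad & S(m_j)=\{t,b_0,g,a_0,m_{j-1}\}\ \ (j>1)
\end{array}
\]
Moreover, $\{t,b_0,g\}\subseteq S(x)\subseteq\{t,b_0,g,m_1,\dots,m_k\}\cup X$ for each cell $x$, and $\emptyset\neq S(w)\subseteq X$ for each probe $w$.
\end{definition}

Every reflexive frame $\G$ is the frame of cells of a $0$-scaffold, which we denote by $\G^*$. In any scaffold, each world other than $t$ reaches $b_0$ in at most three steps, and $b_0$ reaches every world in at most two. Inspecting these paths gives the following.

\begin{fact}\label{fact.paths}
In a scaffold, every world other than $t$ reaches every world by a path of length at most $5$ on which no intermediate world is a probe.
\end{fact}

From now on, we write $\delta(\phi)$ for $\phi\land\wn\phi\land\wn(\phi\vee\wn\phi)$.

\begin{lemma}\label{lem.local}
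In a model on a scaffold, $\sg\wn p$ is true at every exceptional world outside $P$. Consequently, for every $\phi$, the formula $\Box\phi\lra\delta(\phi)$ is true at every world outside $P$.
\end{lemma}

\begin{proof}
Let $w\notin P$ be exceptional, so $w\in A\cup B$. We find $u,v\in S(w)$ such that $p$ is constant on $S(u)$ but not on $S(v)$.

For $v$, it is enough that $S(v)$ contains both $w$ and a member of $S(w)$. The following table gives the choices.
\[
\begin{array}{l|ccccc}
w & a_i & b_i & e & g & \text{marker or cell}\\
\hline
v & b_i & a_i & g & e & b_0\\
\text{member of }S(v)\cap S(w) & b_{i+1} & b_{i+1} & t & t & g
\end{array}
\]

If $w\in A$, take $u=t$. Now let $w=b_i$, so that $p$ is false on $A\setminus\{e\}$. At least one of the following cases applies.
\begin{itemize}
\item $p$ is false at $t$. Take $u=g$ if $i\neq2$, and let $u$ be any cell if $i=2$. Then $S(u)\subseteq S(w)\cup\{t\}$, so $p$ is false throughout $S(u)$.
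\item $p$ is true at $t$ and at $e$. Take $u=g$.
\item $p$ is true at $t$ and at $b_{i+2}$. Take $u=a_{i+2}$, for which $S(u)=\{t,b_{i+2},b_i\}$.
\item $p$ is false at $e$ and at $b_{i+2}$. Take $u=b_{i+1}$, for which $S(u)\subseteq A\cup\{b_{i+2}\}$.
\end{itemize}
The second claim follows from Lemma~\ref{lem.exceptional}, with $p$ interpreted as the truth set of $\phi$.
\end{proof}

It remains to show that the scaffolds, together with $\circ$, are all the rooted frames of a logic. For this we give names to their parts. Suppose that $\sA$ and $\sB$ are formulas true exactly on $A$ and on $B$. Writing $m_0$ for $a_1$, define
\begin{equation}\label{eq.names}
\begin{array}{ll}
n_g=\sA\land\neg\Diamond\sB\land\neg\Diamond(\sA\land\Diamond\sB)\quad & n_e=\sA\land\neg\Diamond\sB\land\neg n_g\\
n_{b_2}=\sB\land\neg\Diamond n_e & n_{b_0}=\sB\land\neg\Diamond n_{b_2}\\
n_{b_1}=\sB\land\neg n_{b_0}\land\neg n_{b_2} & n_{a_i}=\sA\land\Diamond n_{b_i}\land\Diamond n_{b_{i+1}}\\
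\sY=\sA\land\Diamond\sB\land\Diamond n_g & \sX=\sY\land\neg\Diamond n_{a_0}\\
\multicolumn{2}{l}{n_{m_j}=\sY\land\neg\sX\land\Diamond n_{m_{j-1}}\land\neg n_{m_{j-1}}\quad(1\leq j\leq k).}
\end{array}
\end{equation}
The only members of $A$ that see no member of $B$ are $e$ and $g$. Going through the list in order, we find that each $n_c$ is true exactly at $c$, that $\sY$ is true exactly at the markers and cells, and that $\sX$ is true exactly at the cells.

If a variable $s$ is true exactly at $t$, we can take
\begin{equation}\label{eq.ab}
\sA=\Diamond s\land\neg s,\qquad \sB=\neg\Diamond s\land\Diamond(\sA\land\Box\Box\Diamond s),\qquad \sP=\neg\Diamond s\land\neg\sB.
\end{equation}
Indeed, $\sA\land\Box\Box\Diamond s$ is true only at $g$, which is seen by every $b_i$ and by no probe. So $\sB$ defines $B$ and $\sP$ defines $P$. We say that a formula {\em holds} in a frame with a unique terminal world $t$ if it is true at all worlds under all valuations with $V(s)=\{t\}$. We abbreviate $\Box^5$ by $\bb$ and $\Diamond^5$ by $\bd$.

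\begin{lemma}\label{lem.axiom}
Given $k$ and $\psi\in\La(\Box)$, one can compute a formula $\Ax_k(\psi)\in\La(\Box)$ whose rooted frames are, up to isomorphism, exactly $\circ$ and the $k$-scaffolds in which $\psi$ holds.
\end{lemma}

\begin{proof}
We start with $\Box p\to p$ and $\bb p\to\Box\bb p$, which say that $R$ is reflexive and that $R^5$ is the reachability relation. For this preorder we add the usual axioms of linearity, of depth at most two, and of McKinsey (see~\cite{CZ97}):
$$\bb(\bb p\to q)\vee\bb(\bb q\to p),\qquad \bd(\bb p\land\bd\bb q\land\neg q)\to p,\qquad \bb\bd p\to\bd\bb p.$$
A rooted preorder validates these three iff it is a single world, or a cluster followed by a single world. So the rooted frames of our five axioms are the reflexive frames with a terminal world $t$ in which every other world reaches every world in at most five steps. They include $\circ$ and, by Fact~\ref{fact.paths}, all scaffolds.

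Consider such a frame other than $\circ$, and a formula $\chi$. Let $r$ be a variable not in $\chi$, and put $\tau=\bb r\vee\bb\neg r$. If $r$ is constant on $W$, then $\tau$ is true everywhere. Otherwise $\tau$ is true exactly at $t$. Hence
$$\chi^\sharp=\neg\tau\to\bb\,\chi[\tau/s]$$
is valid on the frame iff $\chi$ holds in it. Also, $\chi^\sharp$ is valid on $\circ$.

Call $s$, $\sX$, $\sP$ and the formulas $n_c$, as given by (\ref{eq.names}) and (\ref{eq.ab}), the {\em sorts}. That the sorts partition $W$, and that $\sP$ is empty if $k=0$, is expressed by a Boolean combination of them. Further, for sorts $\sigma$ and $\sigma'$ with $\sigma$ false at $t$, each condition below is met iff the formula beside it holds.
\[
\begin{array}{ll}
\text{there is a $\sigma$-world} & \neg s\to\bd\sigma\\
\text{there is at most one $\sigma$-world} & \bd(\sigma\land q)\to\bb(\sigma\to q)\\
\text{no $\sigma$-world sees a $\sigma'$-world} & \sigma\to\neg\Diamond\sigma'\\
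\text{each $\sigma$-world sees some $\sigma'$-world} & \sigma\to\Diamond\sigma'\\
\text{each $\sigma$-world sees all $\sigma'$-worlds} & \sigma\land\Box q\to\bb(\sigma'\to q)\\
\text{no $\sigma$-world sees another $\sigma$-world}\quad & \sigma\land q\to\Box(\sigma\to q)
\end{array}
\]
Def.~\ref{def.scaffold} is a finite conjunction of conditions of these forms. Let $\chi_k$ be the corresponding conjunction of formulas. It holds in every $k$-scaffold, since the sorts have their intended meaning there. Conversely, if it holds, then the partition into sorts exhibits the frame as a $k$-scaffold. So we let $\Ax_k(\psi)$ be the conjunction of the five axioms and $(\chi_k\land\psi)^\sharp$.
\end{proof}

\begin{theorem}\label{thm.reflexive}
The logic $\Lambda_0=\mathbf{T}\oplus\Ax_0(\top)$ is nondegenerate and has the following properties.
\begin{itemize}
\item[(1)] $\Fr(\Lambda_0)\vDash\Box p\lra p\land\wn p\land\wn(p\vee\wn p)$.
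\item[(2)] Over the models on $\Lambda_0$-frames, $\La(\wn)$ is strictly more expressive than $\La(\Box)$ and $\La(\Delta)$, and strictly less expressive than $\La(\boxdot)$.
\item[(3)] $\Lambda_0$ has continuum many nondegenerate Kripke complete extensions. In all of them, $\wn$ defines $\Box$ as in (1).
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.axiom}, the rooted $\Lambda_0$-frames are $\circ$ and the frames $\G^*$. So $\Lambda_0$ is nondegenerate, and (1) follows from Lemma~\ref{lem.local}. For the rest, let $\mathcal{C}_n$ be the reflexive closure of the directed cycle with $n$ worlds.

(2) By (1), $\La(\wn)$ is at least as expressive as $\La(\Box)$, and by reflexivity $\La(\Box)$ and $\La(\Delta)$ are equally expressive. Make $p$ true exactly at the cells of $\mathcal{C}_2^*$ and of $\mathcal{C}_1^*$, and all other variables false. Identifying the two cells is a bounded morphism from the first model onto the second, so it preserves $\La(\Box)$. However, $\wn p$ is false at the cells of the first model and true at the cell of the second. The claim about $\boxdot$ follows from the validity of $\wn p\lra\boxdot p\vee\boxdot\neg p$ and Prop.~\ref{prop.boxdot}.

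(3) For a prime $n$, with indices ranging over $\mathbb{Z}_n$, let
$$\psi_n=\neg s\to\neg\bb\Big(\sX\to\bigvee_{i}\big(q_i\land\bigwedge_{j\neq i}\neg q_j\land\Diamond(\sX\land q_{i+1})\big)\Big).$$
This fails to hold in $\mathcal{C}_m^*$ iff the cells can be coloured by $\mathbb{Z}_n$ so that the colour increases by one at each step along the cycle, that is, iff $n$ divides $m$. Thus, for a nonempty set $I$ of primes, $\Log\{\mathcal{C}_m^*\mid m\in I\}$ contains $\Ax_0(\psi_n)$ iff $n\notin I$. These logics are therefore pairwise distinct, and they are nondegenerate extensions of $\Lambda_0$.
\end{proof}

\section{Definability over Symmetric Frames}\label{sec.symmetric}

In a symmetric frame no other world can see a terminal world, so we need a different construction. We call a frame {\em primitive} if every bounded morphism defined on it is injective or constant. The {\em degree} of $w$ is $|R(w)|$; thus a loop contributes one to the degree.

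\begin{lemma}\label{lem.primitive}
Let $\F$ be a finite, connected, irreflexive, symmetric and primitive frame in which all degrees are at least two. Then $\wn$ defines $\Box$ in $\Log(\F)$.
\end{lemma}

\begin{proof}
Fix a valuation under which $p$ is not constant on $W$. Write $w\equiv w'$ if $w$ and $w'$ agree on all $\La(\wn)$-formulas in the variable $p$. As $W$ is finite, each $\equiv$-class $C$ is defined by such a formula $\phi_C$. Let $N(w)$ be the set of classes meeting $R(w)$, and call $w$ {\em flat} if $|N(w)|=1$. A world is flat iff it satisfies all the formulas $\wn\phi_C$, so flatness is invariant under $\equiv$. If $w$ is not flat, then $C\in N(w)$ iff $\sg\phi_C$ is true at $w$.

Write $w\sim w'$ if $w\equiv w'$ and $N(w)=N(w')$. We claim that
\begin{center}
$(\ast)$\qquad if $w\equiv w'$, $wRu$, $w'Ru'$ and $u\equiv u'$, then $u\sim u'$.
\end{center}
If $u$ and $u'$ are not flat, this follows from the description of $N$ just given. If they are flat, then by symmetry $N(u)$ and $N(u')$ both consist of the class of $w$.

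By $(\ast)$, the equivalence relation $\sim$ is a bisimulation, so its quotient map is a bounded morphism. This map is not constant, because $p$ is not. Hence $\sim$ is the identity. Applying $(\ast)$ with $w=w'$, we see that distinct successors of a world are never $\equiv$-equivalent. As all degrees are at least two, no world is flat.

There are only finitely many values for $V(p)$. So there is a finite set $\Psi$ of $\La(\wn)$-formulas in $p$ such that, whenever $p$ is not constant, each world satisfies $\sg\psi$ for some $\psi\in\Psi$. When $p$ is constant, no world satisfies any such $\sg\psi$, and $\Box p$ is equivalent to $p$. Since $\Box$ and $\boxdot$ coincide on $\F$, Fact~\ref{fact.ad} shows that $\F$ validates
$$\Box p\lra\Big(p\land\bigwedge_{\psi\in\Psi}\wn\psi\Big)\vee\bigvee_{\psi\in\Psi}\big(\sg\psi\land\wn p\land\wn(\psi\to p)\big).$$
So does $\circ$. By Fact~\ref{fact.tabular}, $\Log(\F)$ has no other rooted frames.
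\end{proof}

\begin{definition}
Let $\ell\geq10$ with $\ell\equiv1\pmod 3$. The undirected graph $\HH_\ell$ has three {\em branch worlds} $x,y,z$. The worlds $x$ and $y$ are joined by paths of lengths $3,4,10$, and the worlds $y$ and $z$ by paths of lengths $1,3,7,\ell$. These seven paths are called {\em threads}. They have no worlds in common except for their ends, and their other worlds are called {\em inner}.
\end{definition}

\begin{lemma}\label{lem.graph}
$\HH_\ell$ is primitive.
\end{lemma}

\begin{proof}
Let $f$ be a bounded morphism from $\HH_\ell$ onto a frame $\HH'$ with at least two worlds. Then $\HH'$ is connected and symmetric, and $f$ does not increase degrees. If $u,v,w$ are consecutive worlds of a thread, then the successors of $f(v)$ are exactly $f(u)$ and $f(w)$. So $f(u)$ and $f(v)$ determine $f(w)$. Therefore,
\begin{center}
$(\dagger)$\quad the images along a segment of a thread are determined by the first two.
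\end{center}
Call a world of $\HH_\ell$ {\em large} if its image has degree at least three. Inner worlds are not large.

\medskip\noindent{\em Case 1: some world is large.} We first show that all three branch worlds are large. Otherwise, a branch world $u$ that is not large is joined by three threads to a large one. Starting from $u$, two of these threads have the same first two images. By $(\dagger)$, the longer of the two then has a large inner world, which is impossible.

It now follows from $(\dagger)$ that the first two images along a segment determine the distance to the end of the thread, as well as the image of that end. If two branch worlds have the same image, then their successors have the same set of images. So the same set of thread lengths occurs at both. But the length $4$ occurs just at $x$ and $y$, and the length $1$ just at $y$ and $z$. Hence $f$ is injective on the branch worlds.

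If two inner worlds have the same image, we can match the two directions from one with the two directions from the other so that the next images agree. In matching directions, we reach the same branch world after the same number of steps. Threads with the same ends have different lengths, so the two inner worlds coincide. Thus $f$ is injective.

\medskip\noindent{\em Case 2: no world is large.} We derive a contradiction. Among the images of $\HH_\ell$ with at least two worlds and all degrees at most two, let $\HH'$ have the least number $n$ of worlds. It is a cycle, or a path with loops at none, one or both of its ends.

A cycle, or a path with two loops and $n\geq3$, has a smaller image of the same kind, obtained by folding it along a reflection. A path without loops is bipartite, whereas $\HH_\ell$ has a cycle of length $7$. If $\HH'$ has two worlds and two loops, then the two successors of any inner world have different images. The thread of length $4$ then gives $f(x)=f(y)$, and the parallel thread of length $10$ gives $f(x)\neq f(y)$.

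So $\HH'$ is a path with one loop. In other words, it is the quotient of the cycle $\mathbb{Z}_m$, with $m=2n-1$, by the map $i\mapsto-i$. Reduction modulo a prime divisor of $m$ induces a bounded morphism between such quotients. By minimality, $m$ is an odd prime. By $(\dagger)$, the images along a thread have the form $\pm h,\pm(h+1),\pm(h+2),\dots$ for some $h$. Hence a thread whose ends have images $\pm h$ and $\pm h'$ has length congruent to $\pm(h+h')$ or $\pm(h-h')$ modulo $m$. Among any three threads with the same ends, there are thus two whose lengths have a sum or difference divisible by $m$. The lengths $1,3,7$ give $m\in\{3,5\}$, and the lengths $3,4,10$ give $m\in\{3,7,13\}$. Therefore $m=3$.

Now $\HH'$ has two worlds $0$ and $1$, where $0$ sees only $1$, and $1$ sees both. Along a thread the images have period three, with exactly one $0$ in each period. The threads of length $3$ give $f(x)=f(y)=f(z)$. This common value is $1$, because $y$ sees $z$. On a thread of length congruent to $1$ modulo $3$, the worlds next to the ends are therefore also mapped to $1$. But $x$ and $z$ must each see a world mapped to $0$. So both threads of length $3$, read towards $y$, have the images $1,0,1,1$. Then $y$ sees no world mapped to $0$: a contradiction.
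\end{proof}

\begin{theorem}\label{thm.symmetric}
For every $\ell\geq10$ with $\ell\equiv1\pmod3$, $\Log(\HH_\ell)$ is a finitely axiomatizable nondegenerate extension of $\mathbf{KDB}$ in which $\wn$ defines $\Box$. If $\ell\geq2d+2$, every definition has depth greater than $d$.
\end{theorem}

\begin{proof}
The first claim follows from Fact~\ref{fact.tabular} and Lemmas~\ref{lem.primitive} and~\ref{lem.graph}. For the second, take $w$ on the thread of length $\ell$ between $y$ and $z$, more than $d$ steps from both ends. The worlds within distance $d$ of $w$ form a path, and its reflection at $w$ preserves the valuation of $\M_w$. So the two successors of $w$ agree on all formulas of depth less than $d$, and Lemma~\ref{lem.test} applies.
\end{proof}

The operators $\wn$ and $\Delta$ coincide on $\HH_\ell$ and on $\circ$. So the theorem also holds for $\Delta$, and gives symmetric examples of the kind sought in~\cite{Cresswell88}. We can now settle the question for the whole cube.

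\begin{corollary}\label{coro.cube}
For a logic $\Lambda$ of the modal cube, the following are equivalent.
\begin{itemize}
\item[(1)] $\wn$ defines $\Box$ in some finitely axiomatizable nondegenerate extension of $\Lambda$.
\item[(2)] $\wn$ determines $\Box$ in some nondegenerate extension of $\Lambda$.
\item[(3)] $\Lambda$ is one of $\mathbf{K}$, $\mathbf{KD}$, $\mathbf{T}$, $\mathbf{KB}$ and $\mathbf{KDB}$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (1) implies (2). Each of the ten logics not listed in (3) contains $\mathbf{K4}$, $\mathbf{K5}$ or $\mathbf{KTB}$, so (2) implies (3) by Thm.~\ref{thm.negative}. Each listed logic is contained in $\mathbf{T}$ or $\mathbf{KDB}$, so (3) implies (1) by Thms.~\ref{thm.reflexive} and~\ref{thm.symmetric}.
\end{proof}

\section{The Depth of Definitions}\label{sec.depth}

For $\Delta$, one formula of depth one defines $\Box$ in all extensions of $\mathbf{T}$. We now show that for $\wn$ the necessary depth cannot even be bounded computably. We write a computation on the cells of a scaffold, and let each probe see the left ends of two configurations. To tell them apart, a formula has to reach almost as far as the head.

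By a {\em machine} we mean a deterministic Turing machine with tape squares $0,1,2,\dots$ which starts at square $0$ of a blank tape, runs forever without leaving the tape, and records in its state the number of steps taken modulo $3$. We call this residue its {\em clock}. The head moves by at most one square at each step. Let $\spc(M)\in\mathbb{N}\cup\{\infty\}$ be the supremum of the positions visited by the head of $M$.

Fix a machine $M$. For $(i,j)\in\mathbb{N}^2$, let $\lambda(i,j)$ consist of the following data:
\begin{itemize}
\item the symbol on square $i$ at time $j$, with the state if the head is there;
\item the parities of $i$ and $j$;
\item a flag {\em left} if $i=0$, and a flag {\em initial} if $j=0$.
\end{itemize}
We call all possible tuples of such data {\em labels}, and number them $1,\dots,k$. From $M$ one can compute functions $f_1,f_2,f_3$ on labels such that
\begin{align*}
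\lambda(i+1,0)&=f_1(\lambda(i,0)),\\
\lambda(0,j+1)&=f_2(\lambda(0,j),\lambda(1,j)),\\
\lambda(i+1,j+1)&=f_3(\lambda(i,j),\lambda(i+1,j),\lambda(i+2,j)).
\end{align*}

\begin{definition}
An {\em $M$-scaffold} is a $k$-scaffold with the following properties.
\begin{itemize}
\item[(M1)] Each cell $x$ sees exactly one marker. Its index is the {\em label} $L(x)$ of $x$.
\item[(M2)] Each cell $x$ whose label has parities $(a,b)$ sees exactly one cell $\rho x$ with parities $(1-a,b)$, and exactly one cell $\nu x$ with parities $(a,1-b)$. Moreover, $\rho\nu x=\nu\rho x$.
\item[(M3)] For each cell $x$, $L(\nu\rho x)=f_3(L(x),L(\rho x),L(\rho^2x))$. If $L(x)$ is flagged initial, then $L(\rho x)=f_1(L(x))$. If $L(x)$ is flagged left, then $L(\nu x)=f_2(L(x),L(\rho x))$.
\item[(M4)] Exactly one cell $o$ has the label $\lambda(0,0)$.
\item[(M5)] Each probe sees both $\nu^jo$ and $\nu^{j+2}o$ for some $j\geq0$.
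\end{itemize}
In the {\em standard $M$-scaffold}, $X=\mathbb{N}^2$ and $P=\{w_j\mid j\in\mathbb{N}\}$, with
$$S((i,j))=\{t,b_0,g,m_{\lambda(i,j)},(i+1,j),(i,j+1)\},\qquad S(w_j)=\{(0,j),(0,j+2)\}.$$
\end{definition}

The standard $M$-scaffold satisfies (M1)--(M5). In any $M$-scaffold, induction on $j$, with an induction on $i$ for $j=0$, gives
\begin{equation}\label{eq.labels}
L(\rho^i\nu^jo)=\lambda(i,j).
\end{equation}

\begin{lemma}\label{lem.machine}
From $M$ one can compute a formula $\phi_M\in\La(\Box)$ whose rooted frames are, up to isomorphism, exactly $\circ$ and the $M$-scaffolds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.axiom}, it suffices to express (M1)--(M5) by formulas that are to hold in a $k$-scaffold. Put $\mathsf{L}_l=\sX\land\Diamond n_{m_l}$ for each label $l$, and $\mathsf{O}=\mathsf{L}_{\lambda(0,0)}$. Let $\mathsf{E}_{a,b}$ be the disjunction of the $\mathsf{L}_l$ for the labels $l$ with parities $(a,b)$, and put
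$$[\rho]\phi=\bigwedge_{a,b}\big(\mathsf{E}_{a,b}\to\Box(\mathsf{E}_{1-a,b}\to\phi)\big),\qquad
[\nu]\phi=\bigwedge_{a,b}\big(\mathsf{E}_{a,b}\to\Box(\mathsf{E}_{a,1-b}\to\phi)\big).$$
We treat the conditions in order, each time assuming the earlier ones. (M1) is expressed by a Boolean combination of $\sX$ and the $\mathsf{L}_l$, and (M2) by
$$\sX\to(\neg[\rho]q\lra[\rho]\neg q)\land(\neg[\nu]q\lra[\nu]\neg q)\land([\rho][\nu]q\lra[\nu][\rho]q).$$
(M3) is a finite list of implications such as
$$\mathsf{L}_l\land[\rho]\mathsf{L}_{l'}\land[\rho][\rho]\mathsf{L}_{l''}\to[\rho][\nu]\mathsf{L}_{f_3(l,l',l'')}.$$
(M4) is expressed by $\neg s\to\bd\mathsf{O}$ and $\bd(\mathsf{O}\land q)\to\bb(\mathsf{O}\to q)$. For (M5) we use
$$\sP\land\bb(\mathsf{O}\to q)\land\bb(\sX\land q\to[\nu]q)\land\Box q'\to\Diamond(\sX\land q\land[\nu][\nu]q').$$
Indeed, at a probe $w$ the least values of $q$ and $q'$ that verify the antecedent are $\{\nu^jo\mid j\in\mathbb{N}\}$ and $R(w)$, and the consequent is monotone in $q$ and $q'$.
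\end{proof}

\begin{theorem}\label{thm.machine}
For every machine $M$, the logic $\mathbf{T}\oplus\phi_M$ is nondegenerate, and $\wn$ defines $\Box$ in it iff $\spc(M)$ is finite. In that case, every definition has depth at least $\spc(M)$.
\end{theorem}

\begin{proof}
The standard $M$-scaffold shows that the logic is nondegenerate.

\medskip\noindent{\em The lower bound.} Suppose that the head is on square $n\geq2$ at time $j$, so $j>0$. We show that no definition has depth less than $n$. Together with Prop.~\ref{prop.small}, this proves the bound on the depth, and also that there is no definition when $\spc(M)=\infty$.

If $i,r\geq0$ and $i+r\leq n-3$, then the head stays to the right of square $i$ from time $j$ to time $j+r+2$. Hence $\lambda(i,j+r)=\lambda(i,j+r+2)$. Consider the model $\M_{w_j}$ on the standard $M$-scaffold. We claim that, whenever $i+r+d\leq n-2$, the cells $(i,j+r)$ and $(i,j+r+2)$ agree on all $\La(\wn)$-formulas of depth at most $d$.

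The proof is by induction on $d$. All variables are false at all cells, which settles $d=0$. If $d>0$, the two cells have the same label, so they have the same successors outside $X$. The other cells that they see form two pairs, given by $(i+1,r)$ and $(i,r+1)$ in place of $(i,r)$. The induction hypothesis applies to these pairs with $d-1$. So the two cells agree on every $\wn\phi$ of depth at most $d$, and the claim follows.

Taking $i=r=0$, we see that every formula of depth at most $n-2$ is constant on $S(w_j)$. By Lemma~\ref{lem.test}, there is no definition of depth at most $n-1$.

\medskip\noindent{\em The definition.} Assume that $\spc(M)$ is finite. Consider any model on an $M$-scaffold in which $p$ is not constant on $W$. We first recover the names of its parts in $\La(\wn)$, by formulas that do not depend on the model. Let
$$s'=\delta^5(p)\vee\delta^5(\neg p),\qquad \sA'=\sg s',\qquad \sB'=\sg\sA'\land\neg\sA',$$
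where $\delta^5$ is the fivefold iteration of $\delta$. The formula $s'$ is true at $t$. By Lemma~\ref{lem.local}, if $\delta(\phi)$ is true at a world outside $P$, then $\phi$ is true at all its successors. Also, $\delta(\phi)\to\phi$ is valid. So by Fact~\ref{fact.paths}, if $s'$ were true at a world of $A\cup B$, then $p$ would be constant on $W$. Thus $s'$ is false on $A\cup B$. Its values on $P$ will not matter.

For $w\in A$, the set $S(w)$ contains $t$ and a member of $A\cup B$. For $w\notin A$, we have $S(w)\subseteq A\cup B$. Hence $\sA'$ is true exactly on $A$. Among the worlds $w\notin A$, those for which $S(w)$ meets both $A$ and its complement are exactly the members of $B$. Hence $\sB'$ is true exactly on $B$.

Now replace $\sA$ and $\sB$ by $\sA'$ and $\sB'$ in the formulas (\ref{eq.names}), and also in $\mathsf{L}_l$, $\mathsf{E}_{a,b}$ and $[\rho]$. Replace all remaining occurrences of $\Box$ and $\Diamond$ by $\delta$ and $\neg\delta\neg$. Each of these occurrences is guarded by a conjunct or antecedent that is true only within $A\cup B$, where $\Box$ and $\delta$ agree. By induction, the replacement changes no truth set.

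For $i\in\mathbb{N}$ and $c\in\{0,1,2\}$, let $\chi_{i,c}\in\La(\wn)$ be the result of this replacement in $[\rho]^i\bigvee_l\mathsf{L}_l$, where $l$ ranges over the labels that contain a state with clock $c$. By (\ref{eq.labels}), $\chi_{i,c}$ is true at $\nu^jo$ iff the head is on square $i$ at time $j$ and $j\equiv c\pmod3$. So for every $j$, there is a formula $\chi_{i,c}$ with $i\leq\spc(M)$ which is true at $\nu^jo$ and false at $\nu^{j+2}o$. Put
$$\Psi=\{\wn p\}\cup\{\chi_{i,c}\mid i\leq\spc(M),\ c\in\{0,1,2\}\}.$$

Let $w$ be an exceptional world of a model on an $M$-scaffold. Then $p$ is not constant, so the above applies. If $w$ is a probe, (M5) shows that $\sg\chi_{i,c}$ is true at $w$ for some $\chi_{i,c}\in\Psi$. If not, $\sg\wn p$ is true at $w$ by Lemma~\ref{lem.local}. Models on $\circ$ have no exceptional world. By Lemmas~\ref{lem.exceptional} and~\ref{lem.machine}, $\delta_\Psi$ is a definition in $\mathbf{T}\oplus\phi_M$.
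\end{proof}

\begin{corollary}\label{coro.undecidable}\
\begin{itemize}
\item[(1)] It is undecidable, given $\phi\in\La(\Box)$, whether $\wn$ defines $\Box$ in $\mathbf{T}\oplus\phi$.
\item[(2)] For every total computable $F:\La(\Box)\to\mathbb{N}$, there is a $\phi$ such that $\wn$ defines $\Box$ in $\mathbf{T}\oplus\phi$, but every definition has depth greater than $F(\phi)$.
\end{itemize}
\end{corollary}

\begin{proof}
Given a Turing machine $N$, we can compute a machine $M$ that simulates $N$ on the empty input, visits a new square for each simulated step, and keeps its head still once $N$ halts. Then $\spc(M)$ is finite iff $N$ halts, and in that case $\spc(M)$ is at least the running time of $N$. So (1) follows from Thm.~\ref{thm.machine}. If (2) failed for $F$, we could decide whether $N$ halts by running it for $F(\phi_M)$ steps.
\end{proof}

\section{Conclusion and Future Work}\label{sec.conclusion}

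We asked how far the undefinability of necessity by strong contingency extends beyond $\mathbf{S5}$. For ten logics of the modal cube, it holds in all nondegenerate extensions, and for the other five it does not. Above $\mathbf{T}$, definability occurs in the logic of a frame with four worlds, and in another logic with a definition of depth two. Both numbers are least possible. For finitely axiomatized extensions of $\mathbf{T}$ in general, definability is undecidable and the depth of definitions has no computable bound.

We leave some questions open. All our reflexive examples have a terminal world, and we do not know whether a finite example can do without one. Suppose that a reflexive frame has a simple directed cycle of even length that is reachable from every world. Colour the cycle alternately, and give every other world the colour opposite to that of a successor closer to the cycle. This is a splitting. So a strongly connected example would have to be a digraph without even cycles in which every world sees at least two others. One may also ask whether Coro.~\ref{coro.undecidable} holds with $\mathbf{KDB}$ in place of $\mathbf{T}$, and what the least depth of a definition is among the nondegenerate extensions of $\mathbf{KDB}$.

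\end{document}
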